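\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Early-Stopped Gradient Flow without Local Laws:\\
A Short Proof of the Rank-Two BBP Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on anisotropic data can push an eigenvalue of the weight matrix out of the bulk and later hide it again. Coeurdoux, Ferr\'e and Bouchaud explain this effect in a linear teacher--student model, through a Dyson equation for the bulk and a rank-two condition for the outliers. We give a short, self-contained proof of both results. It uses three textbook facts about Gaussian vectors and no theorem about random matrices. A comparison with two Gaussian columns bounds the norm of the noise, and the solution of the Dyson equation makes this bound sharp. A congruence then counts the outliers directly. The proof gives almost sure convergence, treats both spectral edges, and works for any finite number of covariance blocks.
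\end{abstract}

\section{Introduction}

An isolated eigenvalue of a trained weight matrix is a natural sign that something has been learned. Coeurdoux, Ferr\'e and Bouchaud \cite{CFB} proposed a solvable model in which such an eigenvalue appears and then disappears during training, a transient form of the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP}. Their main result is an equation whose solutions are exactly the outliers at a given training time \cite[Section~4.1]{CFB}. Its coefficients come from a $2\times2$ Dyson equation \cite[Section~3.2]{CFB}.

The argument in \cite{CFB} is brief because most of the work is done elsewhere. The Dyson equation is taken from the theory of Wigner-type matrices \cite{AEK17,AEK19}, and the outlier equation is obtained by passing to the limit in a determinant. That passage needs three further facts: the noise has no eigenvalue beyond the bulk edges, quadratic forms of its resolvent converge there, and the zeros of the determinant follow their limits. The first is the delicate one, since the limiting density cannot see a single eigenvalue. The usual route derives the first two from a local law and the third from Rouch\'e's theorem.

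In this paper we prove the whole result directly. If $K$ is the matrix of limiting block variances, weighted by block sizes, a Gaussian comparison shows that the noise matrix $S$ satisfies
\[
\limsup_{N\to\infty}\|S\|\le\max_p\Bigl(\frac1{r_p}+(Kr)_p\Bigr)
\qquad\text{for every positive vector } r .
\]
At a real point $x$ above the bulk, the Dyson equation says precisely that the right-hand side equals $x$ for $r=m(x)$. So the noise has no outliers, and no stability analysis or convergence rate is needed. The matrix $xI-S$ is then positive definite. Conjugating by its inverse square root turns the presence of an outlier above $x$ into one scalar inequality.

\paragraph{Contributions}
We (a) prove the Dyson equation and the outlier condition of \cite{CFB} in full, without local laws, free probability or analytic zero counting; (b) obtain from the same argument the exact number of outliers on each side of the bulk, for any finite number of blocks; and (c) deduce an explicit range of parameters in which the outlier is transient.

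\paragraph{Related works}
The determinant method for finite-rank perturbations is developed in \cite{BGN}; see \cite{GHLZ} for a recent version with stochastic variance profiles. The closest outlier theorem for block profiles is that of Mergny, Ko and Krzakala \cite{MKK}, which relies on \cite{AEK17}. A second route compares the spectrum with that of a free operator \cite{BBvH,BCSvH}, whose edge is given by Lehner's formula \cite{Lehner}. The norm bound displayed above is known by that route. Our proof of it is a block version of the Chevet--Gordon comparison (see \cite{DS}). Its closest predecessors are van Handel's comparison for variance profiles \cite{vH} and the Sudakov--Fernique proof, by Collins and Yamagishi \cite{CY}, of Lehner-type bounds for GUE sums with positive semidefinite coefficients. Peng \cite{Peng} applied Gaussian comparison to the deformed GOE. The other devices are classical: integration by parts for resolvents \cite{PS}, the contraction argument for uniqueness (see \cite{HRS} for a general uniqueness theorem), and the Birman--Schwinger principle for counting eigenvalues. Our contribution is to combine them so that the general theories are no longer needed.

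\section{Model and Setup}

\subsection{Gradient flow in the covariance eigenbasis}

We recall the model of \cite{CFB}. The inputs are $X\in\R^{N\times M}$ with $M/N\to\gamma>0$, and the targets are $Y=\theta vv^\top X+Z$. Here $v$ is a unit vector, $\theta\ge0$, and $Z$ has i.i.d.\ $\mathcal N(0,1/M)$ entries. The weights $A_t$ follow the gradient flow of $\frac12\|AX-Y\|_F^2$, started from an independent GOE matrix with off-diagonal variance $1/N$.

In a basis where $XX^\top=\Lambda^2$ is diagonal, the flow reads $\dot A_t=(\theta vv^\top-A_t)\Lambda^2+\Gamma\Lambda$ with $A_0=W$. By rotational invariance, $W$ is GOE and $\Gamma$ is an independent $N\times N$ matrix with i.i.d.\ $\mathcal N(0,1/M)$ entries. Hence
\[
A_t=We^{-t\Lambda^2}+\Gamma\Lambda^{-1}(I-e^{-t\Lambda^2})+\theta vw^\top,
\qquad w=(I-e^{-t\Lambda^2})v .
\]
We fix $t\ge0$ and study
\[
S^\theta:=A_t+A_t^\top=S+\theta(vw^\top+wv^\top),
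\]
where $S=S^0$ is the noise matrix.

\subsection{Block structure of the noise and the teacher}

The indices are split into $k$ blocks, and $\tau(i)$ is the block of index $i$. Block $p$ has size $N_p$, with $N_p/N\to\alpha_p>0$, and $\Lambda$ equals $\lambda_p$ on it. The main case in \cite{CFB} has $\gamma\ge1$ and two blocks $A,B$, with proportions $\alpha,1-\alpha$ and singular values $1$ and $\lambda_-\in(0,1]$. Put
\[
a_p=e^{-\lambda_p^2t},\qquad f_p=1-a_p,\qquad c_p=f_p/\lambda_p
\quad(c_p=0\text{ if }\lambda_p=0).
\]
For $\tau(i)=p$ and $\tau(j)=q$ we have $S_{ij}=(a_p+a_q)W_{ij}+c_q\Gamma_{ij}+c_p\Gamma_{ji}$. So the entries $(S_{ij})_{i\le j}$ are independent centered Gaussians, with
\begin{equation}\label{eq:profile}
\E S_{ij}^2=(1+\delta_{ij})\,s_{pq},
\qquad
Ns_{pq}\longrightarrow\sigma_{pq}:=(a_p+a_q)^2+\frac{c_p^2+c_q^2}{\gamma}>0 .
\end{equation}
We define the $k\times k$ matrix $K$ by $K_{pq}=\sigma_{pq}\alpha_q$.

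Write $u_{[p]}$ for the restriction of $u\in\R^N$ to block $p$. We take $v$ deterministic, with converging block weights:
\begin{equation}\label{eq:teacher}
|v_{[p]}|^2\longrightarrow\beta_p,\qquad w_{[p]}=f_p\,v_{[p]} .
\end{equation}
The isotropy of the teacher assumed in \cite[Appendix~C]{CFB} is the case $\beta_p=\alpha_p$. A random teacher or eigenbasis that is independent of the noise and the initialization is handled by conditioning. The proof of the outlier condition uses only \eqref{eq:profile} and \eqref{eq:teacher}, for any symmetric $\sigma$ with positive entries and any real numbers $f_p$.

\subsection{Gaussian tools}

We use the following standard facts, in which $\zeta$ is a standard Gaussian vector; see \cite[Chapters~5 and~13]{BLM}.
\begin{itemize}
\item[(G1)] \emph{Integration by parts.} If $F$ is $C^1$ with bounded gradient, then $\E[\zeta_iF(\zeta)]=\E[\partial_iF(\zeta)]$.
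\item[(G2)] \emph{Concentration.} If $F$ is real and $\ell$-Lipschitz, then $\mathbb P(|F(\zeta)-\E F(\zeta)|>\varepsilon)\le2e^{-\varepsilon^2/(2\ell^2)}$.
\item[(G3)] \emph{Sudakov--Fernique inequality.} If two continuous centered Gaussian processes on a compact metric space satisfy $\E(H_u-H_{u'})^2\le\E(\widetilde H_u-\widetilde H_{u'})^2$ for all $u,u'$, then $\E\max H\le\E\max\widetilde H$.
\end{itemize}
By \eqref{eq:profile}, $S$ is an $O(N^{-1/2})$-Lipschitz function of a standard Gaussian vector, for the Frobenius norm and hence for the operator norm $\|\cdot\|$. Let $F$ be real or complex valued and Lipschitz for $\|\cdot\|$, uniformly in $N$. Then (G2) and the Borel--Cantelli lemma give
\begin{equation}\label{eq:conc}
\operatorname{Var}F(S)=O(1/N),\qquad F(S)-\E F(S)\to0\quad\text{almost surely.}
\end{equation}
This applies to $\lambda_{\max}(S)$. The resolvent $R(z)=(zI-S)^{-1}$ is $(\Im z)^{-2}$-Lipschitz in $S$. So \eqref{eq:conc} also applies to $u^\top R(z)u'$ for bounded vectors $u,u'$, and to averages of diagonal entries of $R(z)$.

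\section{Bulk spectrum and its edges via the Dyson equation}

\subsection{A norm bound for the block ensemble}

We begin with a family of upper bounds, one for each choice of block weights.

\begin{lemma}[Norm bound]\label{lem:norm}
For every $r\in(0,\infty)^k$, almost surely,
\[
\limsup_{N\to\infty}\|S\|\le\max_p\Bigl(\frac1{r_p}+(Kr)_p\Bigr).
\]
\end{lemma}

The proof, in Appendix~\ref{app:norm}, replaces $S$ by an $N\times k$ Gaussian matrix and completes a square.

\subsection{The $k\times k$ Dyson equation}

\begin{proposition}[Dyson equation]\label{prop:dyson}
For $\Im z>0$, the system
\begin{equation}\label{eq:dyson}
\frac1{m_p}=z-(Km)_p,\qquad p=1,\dots,k,
\end{equation}
has exactly one solution $m(z)$ with all $\Im m_p<0$. There are symmetric, compactly supported probability measures $\mu_p$ such that $m_p(z)=\int(z-\lambda)^{-1}\mu_p(d\lambda)$; in particular $m_p(z)\sim1/z$ at infinity. For each such $z$ and any deterministic vectors $u,u'\in\R^N$ of bounded norm, almost surely,
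\begin{equation}\label{eq:iso}
\frac1{N_p}\sum_{\tau(i)=p}R_{ii}(z)\to m_p(z),
\qquad
u^\top R(z)u'-\sum_pm_p(z)\,u_{[p]}\cdot u'_{[p]}\to0 .
\end{equation}
The empirical spectral measure of $S$ converges weakly, almost surely, to $\mu=\sum_p\alpha_p\mu_p$. This measure has density $\rho(\lambda)=-\frac1\pi\lim_{\eta\downarrow0}\Im\sum_p\alpha_pm_p(\lambda+i\eta)$.
\end{proposition}

For $k=2$, \eqref{eq:dyson} is the system of \cite{CFB}. The proof is in Appendix~\ref{app:dyson}.

\subsection{Absence of noise outliers}

Since $\mu$ is symmetric, the bulk edges are $\pm L$ with $L=\max\operatorname{supp}\mu$. Each $\mu_p$ is supported in $[-L,L]$, because $\alpha_p\mu_p\le\mu$. So the integral formula extends $m_p$ continuously to $\R\setminus[-L,L]$. There $m_p$ is odd and \eqref{eq:dyson} still holds. On $(L,\infty)$, $m_p$ is positive and decreases strictly to $0$.

\begin{corollary}[Edges]\label{cor:edge}
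Almost surely $\|S\|\to L$. Moreover, \eqref{eq:iso} holds at each real point $z=x>L$.
\end{corollary}

\begin{proof}
For $x>L$, take $r=m(x)$ in Lemma~\ref{lem:norm}. By \eqref{eq:dyson} the bound equals $x$, so $\limsup\|S\|\le L$. Weak convergence to $\mu$ gives $\liminf\|S\|\ge L$. For large $N$ we now have $\|R(x)-R(x+i\eta)\|\le\eta/(x-\|S\|)^2$. Apply \eqref{eq:iso} at $x+i\eta$ and let $\eta\downarrow0$ along a sequence.
\end{proof}

\section{Rank-two BBP transition}

\subsection{Outlier condition}

For real $x$ with $|x|>L$, define
\[
\phi(x)=\sum_p\beta_pm_p(x),\qquad
\psi(x)=\sum_p\beta_pf_pm_p(x),\qquad
\chi(x)=\sum_p\beta_pf_p^2m_p(x).
\]
When $k=2$ and $\beta_p=\alpha_p$, these are the functions $\phi_t,\psi_t,\chi_t$ of \cite{CFB}. On $(L,\infty)$ we also put
\[
h_\pm=\sqrt{\phi\chi}\pm\psi .
\]

\begin{theorem}[Outlier condition]\label{thm:outlier}
Let $t\ge0$ and $\theta\ge0$. The equation
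\begin{equation}\label{eq:outlier}
\bigl(1-\theta\psi(\xi)\bigr)^2=\theta^2\phi(\xi)\chi(\xi),
\qquad\xi\in\R\setminus[-L,L],
\end{equation}
has one solution above $L$ if $\theta h_+(L^+)>1$, one below $-L$ if $\theta h_-(L^+)>1$, and no others. Almost surely, its solutions are exactly the outliers of $S^\theta$, in the following sense. If $x>L$ and neither $x$ nor $-x$ is a solution, then for all large $N$ each of the intervals $(x,\infty)$ and $(-\infty,-x)$ contains as many eigenvalues of $S^\theta$ as solutions of \eqref{eq:outlier}.
\end{theorem}

Thus every solution is the limit of exactly one eigenvalue, and eigenvalues accumulate nowhere else outside $[-L,L]$. Appendix~\ref{app:outlier} contains the proof.

\begin{remark}[Other cases covered]
The three-block model of \cite[Appendix~B]{CFB} for $\gamma<1$ is obtained by adding a block with $\lambda_p=0$. If all $\lambda_p>0$, the limit $t=\infty$ is the case $a_p=0$, $f_p=1$. Whenever all $f_p$ equal the same $f\ge0$, we have $h_-=0$ and $h_+=2f\phi$, which gives the rank-one condition $2\theta f\phi(\xi)=1$.
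\end{remark}

\subsection{BBP threshold and a transient regime}

By Theorem~\ref{thm:outlier}, the upper outlier exists if and only if
\[
\theta>\theta_c(t):=\frac1{h_+(L^+)}\in(0,\infty],
\]
which is the threshold of \cite{CFB}. Along the flow $\psi\ge0$, so $h_-\le h_+$ and a lower outlier can occur only together with an upper one. Crude bounds on $\theta_c$ already show that the transition can be transient.

\begin{corollary}[A transient outlier]\label{cor:transient}
In the two-block model with $\gamma\ge1$ and $\beta_p=\alpha_p$, suppose that
\[
\frac4\alpha\le\theta\le\frac1{4\sqrt{2\gamma}\,\lambda_-}.
\]
Then there is an outlier at $t=1$, and none at any sufficiently small or sufficiently large time.
\end{corollary}

This range of $\theta$ is nonempty once $\lambda_-$ is small. The computation is in Appendix~\ref{app:transient}.

\section{Conclusion and Extensions}

The outlier condition of \cite{CFB} follows from one Gaussian comparison, one integration by parts and one congruence. The Dyson equation is used twice: off the real axis it describes the bulk, and on the real axis it supplies the weights that bound the norm.

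\paragraph{Scope}
The proof uses the Gaussian noise and initialization assumed in \cite{CFB}. It does not give the universality or the fine error estimates that local laws provide. We also do not address the conjecture of \cite{CFB} on the three signal regimes, which predicts in particular that $\{t:\theta>\theta_c(t)\}$ is always an interval.

\appendix

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

\paragraph{Comparison with $k$ columns}
For a unit vector $u\in\R^N$, let $\bar u=(|u_{[p]}|)_p$, a unit vector of $\R^k$. Let $G\in\R^{N\times k}$ have independent entries $G_{iq}\sim\mathcal N(0,s_{\tau(i)q})$, and set
\[
H_u=u^\top Su,\qquad\widetilde H_u=2u^\top G\bar u .
\]
For unit vectors $u,u'$, put $o_p=u_{[p]}\cdot u'_{[p]}$ and $n_p=\bar u_p\bar u'_p$, so that $o_p\le n_p$. The covariances are
\[
\E H_uH_{u'}=2\sum_{p,q}s_{pq}\,o_po_q,
\qquad
\E\widetilde H_u\widetilde H_{u'}=4\sum_{p,q}s_{pq}\,o_pn_q .
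\]
Since $s$ is symmetric,
\begin{align*}
\E(\widetilde H_u-\widetilde H_{u'})^2-\E(H_u-H_{u'})^2
&=2\sum_{p,q}s_{pq}\bigl[(\bar u_p\bar u_q)^2+(\bar u'_p\bar u'_q)^2-4o_pn_q+2o_po_q\bigr]\\
&=2\sum_{p,q}s_{pq}\bigl[(\bar u_p\bar u_q-\bar u'_p\bar u'_q)^2+2(n_p-o_p)(n_q-o_q)\bigr]\ge0 .
\end{align*}
By (G3), $\E\lambda_{\max}(S)\le\E\max_u\widetilde H_u$.

\paragraph{Completing the square}
Let $D=\diag(r_{\tau(i)})_{i\le N}$. Expanding $|D^{-1/2}u-D^{1/2}G\bar u|^2\ge0$ gives
\[
\widetilde H_u\le\bar u^\top\bigl[\diag(1/r_p)+G^\top DG\bigr]\bar u .
\]
The entry $(G^\top DG)_{pq}=\sum_ir_{\tau(i)}G_{ip}G_{iq}$ is a sum of independent terms. Its mean tends to $\delta_{pq}(Kr)_p$ and its variance is $O(1/N)$. So the $k\times k$ matrix in brackets converges in $L^2$ to $\diag(1/r_p+(Kr)_p)$, and
\[
\limsup_{N\to\infty}\E\lambda_{\max}(S)\le\max_p\bigl(1/r_p+(Kr)_p\bigr).
\]
By \eqref{eq:conc}, the same bound holds almost surely for $\lambda_{\max}(S)$. It also holds for $\lambda_{\max}(-S)$, since $-S$ has the law of $S$. \qed

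\section{Proof of Proposition~\ref{prop:dyson}}\label{app:dyson}

Fix $z$ with $\eta=\Im z>0$, and write $R=R(z)$.

\paragraph{Uniqueness}
Let $m$ be a solution with $y_p:=-\Im m_p>0$ for all $p$. The imaginary part of \eqref{eq:dyson} gives
\begin{equation}\label{eq:im}
y_p=|m_p|^2\bigl(\eta+(Ky)_p\bigr)>|m_p|^2(Ky)_p .
\end{equation}
Let $m'$ be another such solution, with $y'=-\Im m'$, and put $\kappa=\max_p|m_p-m'_p|/\sqrt{y_py'_p}$. Subtracting the two systems gives $m_p-m'_p=m_pm'_p\,(K(m-m'))_p$. If $\kappa>0$, then Cauchy--Schwarz and \eqref{eq:im} yield, for every $p$,
\[
|m_p-m'_p|\le\kappa\,|m_pm'_p|\sqrt{(Ky)_p(Ky')_p}<\kappa\sqrt{y_py'_p}.
\]
This contradicts the definition of $\kappa$. Hence $m=m'$.

\paragraph{Existence and convergence}
The law of $S$ is unchanged by flipping the sign of a coordinate or by permuting coordinates within a block. Therefore $\E R=\diag(g_{\tau(i)})$ for some $g\in\mathbb C^k$, with $|g_p|\le1/\eta$ and $\Im g_p\le0$. We have $zR-I=SR$ and
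\[
(1+\delta_{ij})\,\frac{\partial R_{ji}}{\partial S_{ij}}=R_{ii}R_{jj}+R_{ij}^2 .
\]
So for $\tau(i)=p$, (G1) gives
\[
zg_p-1=\sum_j\E[S_{ij}R_{ji}]
=\sum_js_{p\tau(j)}\,\E\bigl[R_{ii}R_{jj}+R_{ij}^2\bigr]
=g_p(Kg)_p+o(1).
\]
The last step uses $s_{pq}=O(1/N)$, the bound $\sum_j|R_{ij}|^2\le\eta^{-2}$, and $\operatorname{Var}R_{jj}=O(1/N)$ from \eqref{eq:conc}.

Every limit point $m$ of the bounded sequence $g$ thus satisfies $m_p(z-(Km)_p)=1$ and $\Im m_p\le0$ for all $p$. Then $\Im(z-(Km)_p)\ge\eta$, which forces $\Im m_p<0$. So a solution exists, and by uniqueness $g\to m(z)$. Now \eqref{eq:iso} follows from \eqref{eq:conc}.

\paragraph{Limiting measures}
The function $g_p(z)$ is the Stieltjes transform of the expected spectral measure of $S$ at a coordinate vector of block $p$. This probability measure is symmetric, because $-S$ has the law of $S$. By Lemma~\ref{lem:norm}, its mass outside some fixed compact interval tends to $0$. It therefore has a weak limit point $\mu_p$, which is a symmetric, compactly supported probability measure with Stieltjes transform $m_p$.

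By \eqref{eq:iso}, almost surely $N^{-1}\operatorname{Tr}R(z)\to\sum_p\alpha_pm_p(z)$ on a countable dense set of $z$. This implies weak convergence of the empirical spectral measure to $\mu$. Finally, \eqref{eq:im} gives $|m_p|^2<1/K_{pp}$. A measure with bounded Stieltjes transform has a density, given almost everywhere by Stieltjes inversion. \qed

\section{Proof of Theorem~\ref{thm:outlier}}\label{app:outlier}

It suffices to work on $(L,\infty)$. Indeed, $-S^\theta$ is obtained by replacing $(S,f)$ with $(-S,-f)$. This preserves our assumptions, exchanges $h_+$ and $h_-$, and reflects the solutions of \eqref{eq:outlier}, since $\phi,\psi,\chi$ are odd.

\paragraph{Counting solutions}
For $x>L$,
\[
h_\pm(x)=\inf_{b>0}\frac1{2b}\sum_p\beta_p(b\pm f_p)^2\,m_p(x)\ \ge0 .
\]
If $x'>x$, then $\kappa:=\max_pm_p(x')/m_p(x)<1$, and this formula gives $h_+(x')\le\kappa h_+(x)$. Also $h_+$ is continuous and tends to $0$ at infinity. Since
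\[
(1-\theta\psi)^2-\theta^2\phi\chi=(1-\theta h_+)(1+\theta h_-),
\]
equation \eqref{eq:outlier} on $(L,\infty)$ is $\theta h_+(\xi)=1$. So it has one solution above $x$ if $\theta h_+(x)>1$, and none otherwise. Letting $x\downarrow L$ proves the first assertion.

\paragraph{Counting eigenvalues}
Fix $x>L$ with $\theta h_+(x)\ne1$. By Corollary~\ref{cor:edge}, almost surely $R=R(x)$ is positive definite for large $N$. With $\hat v=R^{1/2}v$ and $\hat w=R^{1/2}w$,
\[
R^{1/2}(xI-S^\theta)R^{1/2}=I-\theta(\hat v\hat w^\top+\hat w\hat v^\top).
\]
The spectrum of $\hat v\hat w^\top+\hat w\hat v^\top$ consists of $\hat v\cdot\hat w\pm|\hat v||\hat w|$ and zeros (an elementary fact, used for another purpose in \cite[Appendix~G]{CFB}). Only the eigenvalue with the plus sign can be positive. By Sylvester's law of inertia, $S^\theta$ has one eigenvalue above $x$ if $\theta(\hat v\cdot\hat w+|\hat v||\hat w|)>1$, and none otherwise. By Corollary~\ref{cor:edge} and \eqref{eq:teacher}, almost surely
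\[
\hat v\cdot\hat w+|\hat v||\hat w|
=v^\top Rw+\sqrt{(v^\top Rv)(w^\top Rw)}\longrightarrow h_+(x).
\]
So the two counts agree for large $N$. Almost surely this holds for all rational $x>L$ that are not solutions. The eigenvalue count is monotone in $x$, so it then holds for all real $x>L$ that are not solutions. \qed

\section{Proof of Corollary~\ref{cor:transient}}\label{app:transient}

Let $\overline\sigma=\max_{p,q}\sigma_{pq}$ and $\underline\sigma=\min(\sigma_{AB},\sigma_{BB})$. Lemma~\ref{lem:norm} with $r_p=\overline\sigma^{-1/2}$ gives $L\le2\sqrt{\overline\sigma}$. For $x>L$, \eqref{eq:dyson} gives $m_A\ge1/x$ and $\underline\sigma\,\phi\le(Km)_B\le x$. Since $0\le f_B\le f_A$,
\[
\frac{2\alpha f_A}{x}\le2\psi(x)\le h_+(x)\le2f_A\phi(x)\le\frac{2f_Ax}{\underline\sigma}.
\]
Letting $x\downarrow L$, we obtain for $t>0$
\[
\frac{\underline\sigma}{4(1-e^{-t})\sqrt{\overline\sigma}}
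\le\theta_c(t)\le
\frac{\sqrt{\overline\sigma}}{\alpha(1-e^{-t})}.
\]
At $t=1$ all $a_p,c_p$ are at most $1$, so $\overline\sigma\le6$ and $\theta_c(1)<4/\alpha\le\theta$. As $t\downarrow0$, the lower bound diverges. As $t\to\infty$, it tends to $(\lambda_-+\lambda_-^{-1})/(4\sqrt{2\gamma})$, which exceeds $\theta$. \qed

\end{document}
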